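# Robustness on linearly separable data can require the highest possible polynomial degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier can be accurate on a distribution on which every robust classifier is non-linear. We determine how much non-linearity can be needed. Consider data in the unit $\ell_p$ ball of $\mathbb R^d$ whose classes are at least $2r$ apart, attacked at radius $\epsilon=r-\delta$. We show that the worst-case degree of a robust polynomial classifier is $\Theta(d/h)$ for an explicit scale $h=h(p,r,\delta)$. This holds for all $1\le p\le\infty$, with universal constants, once $h$ is below a universal threshold. The degree is $\Theta(d/\delta)$ for $\ell_\infty$ attacks and $\Theta(d/\sqrt{r\delta})$ for $\ell_2$ attacks. The worst case occurs even when a linear classifier is robust at a radius arbitrarily close to $\epsilon$, and even on explicit families that are robustly learnable in polynomial time. For finite $p$ and fixed radii, every polynomial of degree $o(d)$ has robust error at least $1/2-e^{-\Omega(d)}$ on these families.

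## 1 Introduction

Features that suffice for standard classification need not suffice against an adversary. Ortiz-Jimenez et al. (2023) linked this gap to catastrophic overfitting. They induced that failure by adding to each image a linearly separable feature whose strength is close to the attack radius. Their supporting theorem constructs an $\ell_\infty$ learning problem on which a linear classifier is accurate, no linear classifier is robust, and an efficient algorithm learns a robust classifier built from a parity of fewer than $d$ bits.

That theorem excludes classifiers of degree one. It does not say how large the necessary degree can be, or how it depends on the norm and the radius. It also leaves open whether a nearly robust linear feature, or an efficient robust learner, keeps the degree small. We answer these questions, and our conclusion is the following.

*A linear feature that falls just short of the attack radius can leave a problem that needs, up to a constant factor, as high a degree as any problem with the same class separation.*

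Specifically:

(i) We give matching upper and lower bounds on the degree of robust classifiers, uniformly in the dimension, the norm and the radii.

(ii) We attain the lower bound on explicit families with efficient robust learners.

(iii) For finite $p$, we show that degree $\Omega(d)$ is needed on these families even to improve noticeably on a constant classifier. For $p=\infty$, we give a quantitative version of the parity example that is valid at every $\epsilon<1/2$.

**Outline.** Section 2 fixes notation and discusses earlier work, and Section 3 states the results. Section 4 describes the feature injection behind our lower bounds, which are proved in Sections 5 and 6. Section 7 proves the upper bound.

## 2 Preliminaries and related work

Throughout, $d\ge2$, $\|\cdot\|$ is the $\ell_p$ norm on $\mathbb R^d$, and $1/p+1/q=1$. For a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$ and a real function $F$, the robust error is
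$$\mathrm{Adv}_\epsilon(F;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[\,yF(x+w)\le0\text{ for some }\|w\|\le\epsilon\,\big].$$
The clean error is $\mathrm{Err}=\mathrm{Adv}_0$. Degree means total degree, and coefficients are unrestricted. Our lower bounds do not depend on counting ties as errors. They use finitely supported distributions, so if ties are labelled $+1$, adding a small positive constant to the polynomial keeps every robust point robust in the strict sense.

Fix radii $0\le\gamma<\epsilon<r\le1/2$ and let $\delta=r-\epsilon$ be the *slack*. We call $\mathcal D$ *separated* if it is supported in the unit ball and any two support points with opposite labels are at distance at least $2r$. We call it *linearly easy* if, in addition, some linear function $\ell$ has $\mathrm{Adv}_\gamma(\ell;\mathcal D)=0$.

Hiding a hard problem behind one fragile coordinate that reveals the label goes back to Bubeck et al. (2018) and Nakkiran (2019); see also Degwekar et al. (2019). In their hard examples, robust classifiers are expensive to evaluate or to learn. The closest lower bound to ours is due to Li et al. (2022). They label a grid of spacing about $2r$ arbitrarily and show by counting that constant robust error on linearly separable data is unavoidable for networks of subexponential size. Applied to polynomials, their method gives degree $\Omega(d/r)$. This bound does not grow as the slack shrinks, and it comes with no efficient robust learner.

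For upper bounds, separated data admit Lipschitz robust classifiers (Yang et al., 2020). These can be approximated using the multivariate Jackson theorem of Newman and Shapiro (1964), as Korda et al. (2022) do to separate subsets of the cube. The table compares the resulting bounds with ours.

| Attack | Lower bound from counting at spacing $2r$ | Upper bound from Newman–Shapiro | This work |
|---|---|---|---|
| $\ell_\infty$ | $\Omega(d/r)$ | $O(d^{3/2}/\delta)$ | $\Theta(d/\delta)$ |
| $\ell_2$ | $\Omega(d/r)$ | $O(d/\delta)$ | $\Theta(d/\sqrt{r\delta})$ |

Several of our tools are borrowed. Section 5 is a counting argument in the manner of Li et al. Section 6.1 uses good quantum LDPC codes (Panteleev and Kalachev, 2022; Leverrier and Zémor, 2022, 2023), which Hopkins and Lin (2022) used for sum-of-squares lower bounds. It also uses the coset construction of linear secret sharing, and the principle that concentration of measure amplifies clean error into robust error (Mahloujifar et al., 2019). Section 6.2 adapts the argument of Aspnes et al. (1994) to parity on a grid, whose sign representations were studied by Basu et al. (2008). Section 7 smooths with a band-limited kernel and then takes a Taylor polynomial, as in Diakonikolas et al. (2010).

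## 3 How much non-linearity does robustness require?

The answer depends on the scale
$$h=\begin{cases}r^{1-1/p}\,\delta^{1/p},&1\le p\le2,\\[2pt] \max\big\{\delta,\ \sqrt{r\delta/(p-1)}\big\},&2<p\le\infty.\end{cases}$$
In all cases $\delta\le h\le\sqrt{r\delta}\le r$.

**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds for all $p,d,\gamma,\epsilon,r$ as above. In parts 2–4, assume $h\le c$.*

1. *Every separated distribution admits a polynomial of degree at most $Cd/h$ with zero robust error at radius $\epsilon$.*
2. *There is a linearly easy distribution on which every polynomial of degree at most $cd/h$ has robust error at least $\frac12-2^{-d}$.*
3. *There is an explicit family of linearly easy distributions on which a polynomial-time algorithm learns, from one labelled example, a polynomial-time classifier with zero robust error. On each member, every polynomial of degree at most $cd/h$ has positive robust error.*
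4. *If $p<\infty$, there is $c'>0$, depending only on $p,\gamma,\epsilon,r$, such that on each member of that family every polynomial of degree at most $c'd$ has robust error at least $\frac12-2e^{-c'd}$.*

Running times count arithmetic and rounding operations. One of the two constant classifiers has robust error at most $1/2$, so the value $1/2$ in parts 2 and 4 is optimal. By part 1, so is the linear dependence on $d$ in part 4.

For $\ell_\infty$ attacks we can drop the condition $h\le c$ and work with parities, as Ortiz-Jimenez et al. do.

**Theorem 2.** *Let $p=\infty$, let $1\le j\le d/2$ be an integer, and let $\max\{\gamma,\epsilon-\delta/2\}<\beta\le\epsilon$. Put $m=\lfloor 1/(2(r-\beta))\rfloor$, so that $m\ge\max\{1,1/(6\delta)\}$. There is an explicit family of linearly easy distributions with linear margin $\beta$, indexed by parities on $j$ variables, with the following properties.*

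1. *A polynomial-time learner reaches robust error at most $\eta$, with probability $1-\zeta$, from $O((d+\log(1/\zeta))/\eta)$ examples.*
2. *Every polynomial of degree at most $n$ has robust error at least $\frac12-3\delta(n+1)/\sqrt j$.*
3. *Zero robust error requires degree at least $jm$. For $\beta=\epsilon$, the least such degree is exactly $jm$.*

## 4 Injecting a nearly robust feature

An adversary who cancels a feature of strength close to $\epsilon$ has little budget left in other directions. We choose the direction of the feature so that the remaining budget is $O(h)$. The two classes can then be interleaved at scale $h$, which may be far smaller than $r$.

**The embedding.** Let $1\le k\le d/2$, and write $|z|_{\rm av}=\frac1k\sum_i|z_i|$ for $z\in\mathbb R^k$. We define a vector $u$, a functional $\ell$, and linear maps $L:\mathbb R^k\to\mathbb R^d$ and $R:\mathbb R^d\to\mathbb R^k$. For $p\le2$, set
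$$u=e_d,\qquad \ell(x)=x_d,\qquad Lz=k^{-1/p}(z,0),\qquad (Rx)_i=k^{1/p}x_i.$$
For $p>2$, set
$$u=\frac{(\mathbf 1_{2k},0)}{(2k)^{1/p}},\qquad \ell(x)=\frac{\sum_{i\le2k}x_i}{(2k)^{1/q}},\qquad Lz=\frac{(z,-z,0)}{(2k)^{1/p}},\qquad (Rx)_i=(2k)^{1/p}\,\frac{x_i-x_{k+i}}2.$$
In both cases,
$$\|u\|=\ell(u)=1,\quad |\ell(x)|\le\|x\|,\quad \ell\circ L=0,\quad Ru=0,\quad RL=\mathrm{Id},\quad \|Lz\|=k^{-1/p}\|z\|_p.\tag{1}$$

**Lemma 3.** *If $|\ell(w)|\ge r-2\delta$ and $|Rw|_{\rm av}\ge3h$, then $\|w\|\ge r$.*

*Proof.* For $p\le2$, convexity and $h^p=r^{p-1}\delta$ give
$$\|w\|^p\ge|\ell(w)|^p+|Rw|_{\rm av}^p\ge r^p-2p\,h^p+3^ph^p\ge r^p.$$

For $p>2$, let $\lambda=\delta/h\le1$. Let $s$ and $\sigma_i$ be the signs of $\ell(w)$ and $(Rw)_i$, taken in $\{\pm1\}$, and put
$$\xi=(2k)^{-1/q}(s\mathbf 1+\lambda\sigma,\ s\mathbf 1-\lambda\sigma,\ 0).$$
Then $\langle\xi,w\rangle=|\ell(w)|+\lambda|Rw|_{\rm av}\ge r+\delta$. Since $q-1=1/(p-1)\in[0,1]$, Bernoulli's inequality gives $(1\pm\lambda)^q\le(1\pm\lambda)(1\pm(q-1)\lambda)$. Therefore
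$$\|\xi\|_q^q=\frac{(1+\lambda)^q+(1-\lambda)^q}2\le1+\frac{\lambda^2}{p-1}\le1+\frac\delta r .$$
Hölder's inequality now yields $\|w\|\ge(r+\delta)/(1+\delta/r)=r$. ∎

**The injected distribution.** Fix $\beta$ with $\max\{\gamma,\epsilon-\delta/2\}<\beta\le\epsilon$. For Theorem 1 we take the midpoint of this interval. Given a *base distribution* $\mathcal B$ on $[-\frac12,\frac12]^k\times\{\pm1\}$, define $\widetilde{\mathcal B}$ by
$$(x,y)\sim\widetilde{\mathcal B}:\qquad x=Lz+\beta yu,\quad (z,y)\sim\mathcal B.\tag{2}$$

**Proposition 4.** *The distribution $\widetilde{\mathcal B}$ is supported in the unit ball, and $\mathrm{Adv}_\gamma(\ell;\widetilde{\mathcal B})=0$. Every polynomial $P$ satisfies*
$$\mathrm{Adv}_\epsilon(P;\widetilde{\mathcal B})\ge\mathrm{Err}(P\circ L;\mathcal B).\tag{3}$$
*If all base points $z,z'$ with opposite labels satisfy $|z-z'|_{\rm av}\ge6h$, then $\widetilde{\mathcal B}$ is linearly easy.*

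*Proof.* By (1), $\|x\|\le\frac12+\beta\le1$ and $y\ell(x)=\beta>\gamma$. The perturbation $-\beta yu$ proves (3). If $x$ and $x'$ have opposite labels, then $w=(x-x')/2$ satisfies $|\ell(w)|=\beta\ge r-2\delta$ and $Rw=(z-z')/2$. Lemma 3 gives $\|x-x'\|\ge2r$. ∎

## 5 Low-degree classifiers can be as poor as constant ones

We prove part 2 of Theorem 1. Take $k=\lfloor d/2\rfloor\ge d/3$.

**Choosing the support.** Let $Z\subset[-\frac12,\frac12]^k$ be a maximal set with pairwise $|\cdot|_{\rm av}$-distances at least $6h$. The balls of radius $6h$ around its points cover the cube, and each has volume $(12hk)^k/k!\le(12eh)^k$. Hence $M=|Z|\ge(12eh)^{-k}$. By Proposition 4, the uniform distribution on $Z$ gives a linearly easy distribution under any labelling.

**Choosing the labels.** Let $n=\lfloor cd/h\rfloor$. Since $h\le c$, the polynomials of degree at most $n$ on $\mathbb R^k$ form a space of dimension
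$$V=\binom{n+k}k\le\big(e(1+n/k)\big)^k\le(4ec/h)^k.$$
For small enough $c$, we get $\theta:=V/M\le(48e^2c)^k\le2^{-12k}$.

The sets $\{Q>0\}$, with $Q$ in this space, have VC dimension at most $V$. By Sauer's lemma, the number of sign patterns they induce on $Z$ is at most
$$(eM/V)^V=\exp\big(M\theta\ln(e/\theta)\big)<\exp(2M\sqrt\theta).$$
Label $Z$ with independent uniform signs. By Hoeffding's inequality, a fixed pattern has error below $\frac12-\theta^{1/4}$ with probability at most $\exp(-2M\sqrt\theta)$. A union bound gives a labelling for which every $Q$ has clean error at least $\frac12-2^{-3k}\ge\frac12-2^{-d}$. Inequality (3) finishes the proof. ∎

## 6 High degree is compatible with efficient learning

### 6.1 A construction for every norm

We prove parts 3 and 4 of Theorem 1. A single parity is a poor candidate for part 4, because a polynomial of degree $O(\sqrt k)$ matches its sign on 99% of the $k$-dimensional cube (Aspnes et al., 1994). We want two classes that are far from each other, while each is well connected by short steps. Quantum LDPC codes have this geometry.

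**Fact 5** (Leverrier and Zémor, 2022, 2023). *There are constants $\kappa\in(0,\frac12)$ and $\Delta\ge1$ such that, for each $d\ge2$, there are $k\in[\kappa d,d/2]$ and explicit linear codes $\mathcal S\subsetneq\mathcal C\subseteq\mathbb F_2^k$ with these properties.*

*(a) $\mathcal S$ has a basis of vectors of Hamming weight at most $\Delta$.*

*(b) Every word of $\mathcal C\setminus\mathcal S$ and of $\mathcal S^\perp\setminus\mathcal C^\perp$ has weight greater than $\kappa k$.*

*(c) Given a word within Hamming distance $\kappa k$ of some $v\in\mathcal C$, a polynomial-time algorithm returns a word of $v+\mathcal S$.*

These are the sparsity, distance and decoding guarantees of quantum Tanner codes, with $\mathcal C=\mathcal C_1$ and $\mathcal S=\mathcal C_0^\perp$ in the notation of those papers. Their lengths are proportional to the orders of groups $\mathrm{PSL}_2$ over extensions of a fixed finite field, and consecutive lengths have bounded ratio. This provides $k$ for large $d$. For the finitely many remaining $d$, take $k=1$, $\mathcal S=\{0\}$ and $\mathcal C=\mathbb F_2$, and decrease $\kappa$.

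**Sampling the robust feature.** Take $c<\kappa^3/12$ and $m=\lfloor\kappa/(6h)\rfloor$. Then $m\ge1$ and $m\ge\kappa/(12h)$. The family is indexed by pairs $a_+,a_-\in\mathcal C$ that lie in different cosets of $\mathcal S$.

Draw $y$ uniformly from $\{\pm1\}$, and then $v$ uniformly from $a_y+\mathcal S$. Independently for each $i$, draw $t_i\sim\mathrm{Bin}(m,\frac12)$ conditioned on $t_i\equiv v_i\pmod 2$. Put $z=t/m-\frac12\mathbf 1$ and apply (2).

**The linear solution.** By (b), base points with opposite labels differ by at least $1/m$ in more than $\kappa k$ coordinates. Thus $|z-z'|_{\rm av}\ge\kappa/m\ge6h$, and the distribution is linearly easy by Proposition 4.

**The robust solution.** From one example $(x_0,y_0)$, the learner computes $v_0=m(Rx_0+\frac12\mathbf 1)\bmod 2$, which lies in $a_{y_0}+\mathcal S$. It returns the following rule for an input $x'$.

- If $|\ell(x')|>\delta/2$, output the sign of $\ell(x')$.
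- Otherwise, round $m(Rx'+\frac12\mathbf 1)$ to the nearest integer vector, reduce it modulo 2, and decode using (c). Output $y_0$ if the result lies in $v_0+\mathcal S$, and $-y_0$ if not.

Like the classifier of Ortiz-Jimenez et al., this rule consults the non-linear feature only when the linear one is inconclusive.

To check robustness, let $x'=x+w$ with $(x,y)$ in the support and $\|w\|\le\epsilon$. Since $y\ell(x')\ge\beta-\epsilon\ge-\delta/2$, the first branch never errs.

In the second branch, $|\ell(w)|\ge\beta-\delta/2\ge r-2\delta$. As $\|w\|<r$, Lemma 3 forces $|Rw|_{\rm av}<3h$. The vector being rounded is $t+mRw$, so at most $2mk|Rw|_{\rm av}\le\kappa k$ coordinates are rounded wrongly. The decoder therefore returns a word of $a_y+\mathcal S$, and the output is $y$.

**No low-degree classifier is perfectly robust.** We first claim that
$$\text{for }|J|\le\kappa k,\text{ the law of }(v_i)_{i\in J}\text{ does not depend on }y.\tag{4}$$
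Indeed, let $b\in\mathbb F_2^k$ be supported in $J$. If $b\notin\mathcal S^\perp$, then $\mathbb E[(-1)^{b\cdot v}\mid y]=0$. If $b\in\mathcal S^\perp$, then $b\in\mathcal C^\perp$ by (b), and the expectation is $1$. The two laws thus have the same Fourier coefficients.

Next we use the finite-difference identity
$$\sum_{s=0}^m(-1)^s\binom ms s^a=0\qquad(a=0,\dots,m-1).\tag{5}$$
It shows that $\mathbb E[t_i^a\mid v_i]$ does not depend on $v_i$ when $a<m$. A monomial in $t$ of degree at most $\kappa mk$ has at most $\kappa k$ exponents that are $m$ or larger. Its conditional expectation given $v$ therefore depends on at most $\kappa k$ bits of $v$.

By (4), $\mathbb E[yQ(z)]=0$ for every polynomial $Q$ of degree at most $\kappa mk$. Every such $Q$ has positive clean error. Since $\kappa mk\ge\kappa^3d/(12h)\ge cd/h$, inequality (3) proves part 3.

**A small but quantitative clean error.** We turn to part 4. Let $P$ have degree at most $n\le\kappa k$, and put $V=\sum_{i\le n}\binom ki$.

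By (4), the random vector $\big(y\prod_{i\in J}v_i\big)_{|J|\le n}\in\mathbb R^V$ has mean zero. By Carathéodory's theorem, there are at most $V+1$ pairs $(v^{(l)},y^{(l)})$ in the support and convex weights $\lambda_l$ such that
$$\sum_l\lambda_l\,y^{(l)}G(v^{(l)})=0$$
for every polynomial $G$ of degree at most $n$ on $\{0,1\}^k$.

For $s\in\mathcal S$, the function $v\mapsto G(v\oplus s)$ also has degree at most $n$. Hence for each $s$ there is an $l$ with $y^{(l)}G(v^{(l)}\oplus s)\le0$. When $s$ is uniform in $\mathcal S$, the point $v^{(l)}\oplus s$ is uniform in its class. A union bound shows that the two class-conditional errors of $G$ sum to at least $1/(V+1)\ge1/(2V)$.

Now generate $t$ as follows. Independently of $(v,y)$ and for each $i$ independently, draw a pair $\omega_i=(\omega_i(0),\omega_i(1))$ from the even and odd conditioned binomial laws, and set $t_i=\omega_i(v_i)$. For fixed $\omega$, each $z_i$ is affine in $v_i$, so $P(Lz)$ has degree at most $n$ in $v$. Averaging the previous bound over $\omega$, we find a label $y$ with
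$$\Pr[\,yP(Lz)\le0\mid y\,]\ge\frac1{4V}.\tag{6}$$

**The adversary amplifies this error.** Condition on this label. The point $z$ is a function of $N\le2k$ independent variables: the pairs $\omega_i$ and the coefficients of $v-a_y$ in the basis from (a). Changing one variable changes at most $\Delta$ coordinates of $z$.

In this product space, let $E$ be the event in (6), and let $A$ be the event that $yP>0$ on the whole $\epsilon$-ball around $x$. Put $\tau=(\epsilon-\beta)^p>0$. If $z$ and $z'$ differ in at most $\tau k$ coordinates, then by (1),
$$\|(Lz+\beta yu)-Lz'\|\le\beta+\tau^{1/p}=\epsilon .$$
So $A$ and $E$ are at Hamming distance at least $D=\tau k/\Delta$.

Suppose $A$ is nonempty, and let $\mu$ be the mean Hamming distance to $A$. McDiarmid's bounded-differences inequality gives $\Pr[A]\le e^{-2\mu^2/N}$ and $\Pr[E]\le e^{-2(D-\mu)_+^2/N}$. Hence $\Pr[A]\Pr[E]\le e^{-D^2/N}$, which also holds if $A$ is empty. Together with (6), this gives
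$$\mathrm{Adv}_\epsilon(P)\ge\frac{1-\Pr[A]}2\ge\frac12-2V\exp\Big(-\frac{\tau^2k}{2\Delta^2}\Big).$$

Let $H$ be the binary entropy in nats. Choose $c'>0$ so that
$$c'\le\kappa^2,\qquad H(c'/\kappa)\le\frac{\tau^2}{4\Delta^2},\qquad c'\le\frac{\kappa\tau^2}{4\Delta^2}.$$
If $n\le c'd$, then $n\le(c'/\kappa)k\le\kappa k$ and $V\le e^{kH(c'/\kappa)}$. The robust error is therefore at least $\frac12-2e^{-c'd}$. ∎

### 6.2 Parities under $\ell_\infty$ attacks

We prove Theorem 2. Since $r-\beta<\frac12$ and $r-\beta\le\frac32\delta$, we have $m\ge1$ and $2m\ge m+1\ge1/(3\delta)$.

**Sampling.** Let $k=\lfloor d/2\rfloor$ and let $I\subseteq\{1,\dots,k\}$ have size $j$. Draw $t$ uniformly from $\{0,\dots,m\}^k$. Set $z=t/m-\frac12\mathbf 1$ and $y=(-1)^{\sum_{i\in I}t_i}$, and apply (2).

**The linear solution.** Since $Lz=(z,-z,0)$, points with opposite labels satisfy
$$\|x-x'\|_\infty=2\beta+\|z-z'\|_\infty\ge2\beta+1/m\ge2r.\tag{7}$$
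This holds for any labelling of the grid. With the first assertion of Proposition 4, it shows that the distribution is linearly easy.

**The robust solution.** The learner recovers $t$ from each example using $R$, and finds a consistent parity $\hat I$ by Gaussian elimination. There are $2^k$ parities. So after $\lceil(k\ln2+\ln(1/\zeta))/\eta\rceil$ examples, with probability at least $1-\zeta$, the parities $\hat I$ and $I$ disagree on at most an $\eta$ fraction of the grid.

On input $x'$, output $+1$ exactly when some grid point with $\hat I$-label $+1$ satisfies $\|x'-Lz-\beta u\|_\infty\le\epsilon$. This constraint confines each $t_i$ separately to an interval, so the test takes linear time. By (7) applied to $\hat I$, the rule is robust at every point where the two parities agree. This proves part 1.

**Low-degree classifiers are not robust.** Let $P$ have degree at most $n<jm$. Fix the coordinates $t_i$ with $i\notin I$, and regard $P\circ L$ as a polynomial $Q$ on $\{0,\dots,m\}^j$. Let $E=\{t:yQ(t)\le0\}$ and $\nu=(jm-n-1)/2\ge0$.

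The monomials $t^\alpha$ with $\alpha\in\{0,\dots,m\}^j$ and $\sum_i\alpha_i\le\nu$ are linearly independent on the grid. If there are more than $|E|$ of them, some nonzero combination $G$ vanishes on $E$. Then
$$\sum_t\ \prod_i(-1)^{t_i}\binom m{t_i}\;Q(t)G(t)^2>0.$$
But $QG^2$ has degree less than $jm$, so each of its monomials has an exponent below $m$. By (5) the sum is zero, a contradiction.

Let $T$ be a sum of $j$ independent uniform variables on $\{0,\dots,m\}$. Averaging over the fixed coordinates and applying (3) gives
$$\mathrm{Adv}_\epsilon(P)\ge\Pr[T\le\nu]>0.$$
This is the lower bound in part 3.

The variable $T$ is symmetric about $jm/2$, and the interval $(\nu,jm-\nu)$ contains at most $n+1$ integers. By Mattner and Roos (2008, inequality (5)), every value of $T$ has probability below $2\sqrt{2/\pi}/((m+1)\sqrt j)\le6\delta/\sqrt j$. Hence $\Pr[T\le\nu]\ge\frac12-3\delta(n+1)/\sqrt j$. For $n\ge jm$ the right side is negative, so part 2 holds for all $n$.

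**The exact degree at $\beta=\epsilon$.** The polynomial
$$Q(z)=\prod_{i\in I}\prod_{s=1}^m\big(s-\tfrac12-m(z_i+\tfrac12)\big)$$
has degree $jm$ and has sign $y$ on the grid. On the $\epsilon$-ball around a support point $x$ we have $y\ell(x+w)\ge0$. Equality requires $w_i=-y\epsilon$ for all $i\le2k$, and then $R(x+w)=z$.

So $y\ell$ is bounded below by a positive constant on the compact subset of the ball where $yQ\circ R\le0$. There are finitely many balls, so $Q\circ R+M\ell$ has zero robust error for large $M$. ∎

## 7 Smoothness of the norm limits the degree

It remains to prove part 1 of Theorem 1. We smooth a distance function with symmetric noise. Smoothness of the norm lets the noise have size of order $h$ while costing only $\delta/2$ in margin. Appendix A constructs the noise.

**Lemma 6.** *There is a universal $C_0$ such that, for all $p$, $d$ and $s>0$, some random vector $W$ in $\mathbb R^d$ satisfies $\mathbb E\|W\|^2\le s^2$ and has an even Schwartz density whose Fourier transform vanishes outside $\{\|\xi\|_q\le C_0d/s\}$.*

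**Noise of size $h/2$ costs at most $\delta/2$.** Take $s=h/2$ and $\epsilon'=\epsilon+\delta/2$. We claim that
$$\mathbb E\|w+W\|\le\epsilon'\qquad\text{whenever }\|w\|\le\epsilon.\tag{8}$$
Since $\epsilon'\ge r/2$, every $a\in[1,2]$ satisfies
$$\epsilon'^a-\epsilon^a\ge\epsilon'^{\,a-1}\delta/2\ge r^{a-1}\delta/2^a.\tag{9}$$

For $p\le2$, real numbers satisfy $\frac12(|a+b|^p+|a-b|^p)\le(a^2+b^2)^{p/2}\le|a|^p+|b|^p$. Sum over coordinates and use the symmetry of $W$. With (9), this gives $\mathbb E\|w+W\|^p\le\epsilon^p+(h/2)^p\le\epsilon'^p$.

For $p>2$ and $h=\delta$, the triangle inequality gives (8) directly. Otherwise $p<\infty$ and $h^2=r\delta/(p-1)$. We then use the inequality
$$\tfrac12\big(\|w+w'\|^2+\|w-w'\|^2\big)\le\|w\|^2+(p-1)\|w'\|^2,$$
valid for $p\ge2$ (Ball et al., 1994). With (9), it gives $\mathbb E\|w+W\|^2\le\epsilon^2+r\delta/4\le\epsilon'^2$. Jensen's inequality completes the proof of (8).

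**A band-limited robust classifier.** Let $X_+$ be the support of the positive class, and define
$$f(x')=\max\{-r,\ r-\mathrm{dist}(x',X_+)\},\qquad F(x')=\mathbb Ef(x'+W).$$
Every support point $(x,y)$ and every $x'\in\mathbb R^d$ satisfy $yf(x')\ge r-\|x'-x\|$. For $y=+1$ this is immediate. For $y=-1$ it follows from $\mathrm{dist}(x',X_+)\ge2r-\|x'-x\|$. By (8),
$$yF(x+w)\ge r-\epsilon'=\delta/2\qquad\text{for all }\|w\|\le\epsilon.\tag{10}$$
Moreover, $|F|\le r$, and the distributional Fourier transform of $F$ is supported in $\{\|\xi\|_q\le\sigma\}$, where $\sigma=2C_0d/h$.

**Passing to a polynomial.** Bernstein's inequality states that if a bounded function has compact Fourier support on which $|\langle\xi,x'\rangle|\le b$, then its derivative along $x'$ is bounded by $b$ times its supremum norm. Hence the $N$th derivative of $t\mapsto F(tx')$ is at most $r(\sigma\|x'\|)^N$ in absolute value.

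Let $P$ be the Taylor polynomial of $F$ at the origin of degree $N-1$. For $\|x'\|\le2$ and $N\ge4e\sigma$,
$$|F(x')-P(x')|\le r\,\frac{(2\sigma)^N}{N!}\le r\,2^{-N}.$$
If also $N>\log_2(2r/\delta)$, then (10) shows that $P$ has zero robust error. Since $h^2\le r\delta$, we have $r/\delta\le h^{-2}$. Both conditions on $N$ are therefore met with $N=O(d/h)$. ∎

## 8 Concluding remarks

The worst-case degree needed for robustness is of order $d/h$, and neither a nearly robust linear feature nor an efficient robust learner reduces it. In our injected distributions the change is abrupt. For $\beta>\epsilon$ the linear classifier $\ell$ is robust, while for $\beta$ just below $\epsilon$ the necessary degree has the largest possible order. This is the range of strengths in which Ortiz-Jimenez et al. observed catastrophic overfitting, although our results concern representation and prove nothing about training dynamics.

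One question remains open. Robust error near $1/2$ at degree $cd/h$ is proved only for the randomly labelled distribution of Section 5. For efficiently learnable families, we obtain such error up to degree $c'd$ when $p<\infty$, and up to degree of order $\sqrt d/\delta$ when $p=\infty$. We do not know whether these families, or any efficiently learnable ones, keep it up to degree of order $d/h$.

## References

- J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.
- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.
- S. Basu, N. Bhatnagar, P. Gopalan and R. Lipton. Polynomials that sign represent parity and Descartes' rule of signs. *Computational Complexity*, 2008.
- S. Bubeck, E. Price and I. Razenshteyn. Adversarial examples from computational constraints. arXiv:1805.10204, 2018.
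- A. Degwekar, P. Nakkiran and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.
- I. Diakonikolas, D. Kane and J. Nelson. Bounded independence fools degree-2 threshold functions. *FOCS*, 2010.
- M. Hopkins and T.-C. Lin. Explicit lower bounds against $\Omega(n)$-rounds of sum-of-squares. *FOCS*, 2022.
- M. Korda, J.-B. Lasserre, A. Lazarev, V. Magron and S. Naldi. Urysohn in action: separating semialgebraic sets by polynomials. arXiv:2207.00570, 2022.
- A. Leverrier and G. Zémor. Quantum Tanner codes. *FOCS*, 2022. arXiv:2202.13641.
- A. Leverrier and G. Zémor. Decoding quantum Tanner codes. *IEEE Transactions on Information Theory*, 2023. arXiv:2208.05537.
- B. Li, J. Jin, H. Zhong, J. Hopcroft and L. Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. *NeurIPS*, 2022.
- S. Mahloujifar, D. Diochnos and M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.
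- L. Mattner and B. Roos. Maximal probabilities of convolution powers of discrete uniform distributions. *Statistics & Probability Letters*, 2008. arXiv:0706.0843.
- P. Nakkiran. Adversarial robustness may be at odds with simplicity. arXiv:1901.00532, 2019.
- D. Newman and H. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, 1964.
- G. Ortiz-Jimenez, P. de Jorge, A. Sanyal, A. Bibi, P. Dokania, P. Frossard, G. Rogez and P. Torr. Catastrophic overfitting can be induced with discriminative non-robust features. *TMLR*, 2023. arXiv:2206.08242.
- P. Panteleev and G. Kalachev. Asymptotically good quantum and locally testable classical LDPC codes. *STOC*, 2022.
- Y.-Y. Yang, C. Rashtchian, H. Zhang, R. Salakhutdinov and K. Chaudhuri. A closer look at accuracy vs. robustness. *NeurIPS*, 2020.

## A Construction of the smoothing noise

We prove Lemma 6, using the unitary Fourier transform. By rescaling, it suffices to find $W$ with $\mathbb E\|W\|_p^2=O(d^{2/p})$ and Fourier support in $\{\|\xi\|_q=O(d^{1/q})\}$, with universal implied constants.

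**The case $p\le2$.** Fix a real even function $g$ with $\int g^2=1$ and $\hat g\in C_c^\infty((-1,1))$. Let $W$ have density $\prod_ig(x_i)^2$. Its Fourier transform is supported in $[-2,2]^d$, where $\|\xi\|_q\le2d^{1/q}$. Also $\mathbb E\|W\|_p^2\le d^{2/p-1}\,\mathbb E\|W\|_2^2=O(d^{2/p})$.

**The case $p>2$.** Fix a real even $g\in C_c^\infty((-1,1))$ with $\int g^2=1$, and put $\varphi(x)=\prod_ig(x_i)$. After normalization, $|\hat\varphi|^2$ and each $|\partial_i\hat\varphi|^2$ are product densities whose factors come from two fixed Schwartz densities. Under each of them, $\|\xi\|_2^2$ has mean and variance $O(d)$. By Chebyshev's inequality, there is a universal $K\ge1$ such that each gives mass at most $1/(4d)$ to $\{\|\xi\|_2>\varrho\}$, where $\varrho=K\sqrt d$.

Choose a smooth radial $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|\xi\|_2\le\varrho$, vanishes for $\|\xi\|_2\ge3\varrho$, and satisfies $\|\nabla\chi\|_2\le1$ everywhere. Define $\psi$ by $\hat\psi=\chi\hat\varphi$. Then $\psi$ is a real even Schwartz function with $\int\psi^2\ge3/4$.

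Since $\int|\partial_i\hat\varphi|^2=\int x_i^2\varphi^2\le1$, Plancherel's theorem and the product rule give
$$\Big(\int\|x\|_2^2\,(\varphi-\psi)^2\Big)^{1/2}=\big\|\nabla\big((1-\chi)\hat\varphi\big)\big\|_{L^2}\le\Big(d\cdot\frac1{4d}\Big)^{1/2}+1=\frac32 .$$
The function $\varphi$ is supported in $[-1,1]^d$, and $\|x\|_\infty\le\|x\|_2$. So the triangle inequality yields $\big(\int\|x\|_\infty^2\psi^2\big)^{1/2}\le5/2$.

Let $W$ have density $\psi^2/\int\psi^2$. Then $\mathbb E\|W\|_p^2\le d^{2/p}\,\mathbb E\|W\|_\infty^2\le9d^{2/p}$. The Fourier transform of this density is supported in $\{\|\xi\|_2\le6\varrho\}$, where $\|\xi\|_q\le d^{1/q-1/2}\|\xi\|_2\le6Kd^{1/q}$. ∎
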